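# Robust risk measures and Kusuoka's theorem under model uncertainty

Claude

*Autonomous unpublished manuscript*

**Keywords:** Risk management; Robust optimization; Conditional Value-at-Risk; Law invariance; Sufficient statistics

## Abstract

When the probability model is uncertain, a position is usually assessed from its distributions under several candidate models, for instance through its worst Conditional Value-at-Risk (CVaR). We ask whether CVaR generates all convex risk measures that can be computed from these distributions. We consider bounded positions, risk measures that are continuous under bounded almost sure convergence, and any dominated, jointly atomless set of models, finite or infinite. We prove that every such risk measure is a minimum of worst-case penalized CVaRs, once the set of models is enlarged to all probability measures in its closed linear span. We then show that Kusuoka's theorem, which writes coherent risk measures as suprema of comonotonic additive ones, extends to this setting if and only if the models admit a boundedly complete sufficient σ-algebra. For two distinct models, it fails unless their likelihood ratio takes only two values. This settles a question that Wang and Ziegel answered for finitely many mutually singular models. We also determine when suprema of CVaR averages suffice.

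## 1. Introduction

Coherent and convex risk measures (Artzner et al., 1999; Föllmer and Schied, 2002) assign capital requirements to random losses in a way that rewards diversification. Those used in practice depend only on the distribution of the loss. Under a single atomless probability measure, their structure is given by the theorem of Kusuoka (2001): every law-invariant coherent risk measure is a supremum of spectral risk measures. The latter are the law-invariant coherent risk measures that are additive for comonotonic losses, and each is a mixture of CVaRs at different levels. CVaR is therefore both easy to optimize (Rockafellar and Uryasev, 2000) and a building block for the whole class.

The probability measure is rarely known. Zhu and Fukushima (2009) replace CVaR by its worst value over a set of distributions. Fertis et al. (2012) make this a general construction. They attach a nominal risk measure to each member of a *scenario set* $\mathcal S$ of probability measures, and call the supremum a *robust risk measure*. They show that convexity and coherence pass to the supremum, and that Robust CVaR can be optimized efficiently when $\mathcal S$ consists of mixtures of finitely many models.

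This paper addresses the converse problem. Following Wang and Ziegel (2021), we call a risk measure *$\mathcal S$-based* if it depends only on the distributions of the loss under the members of $\mathcal S$. Does every $\mathcal S$-based coherent risk measure arise by robustification? If not, what replaces Kusuoka's theorem?

We answer both questions for bounded losses and dominated, jointly atomless scenario sets. These include all finite sets of atomless models, and all dominated sets once an independent uniform variable is adjoined. Let $V$ be the closed linear span of $\mathcal S$, and allow as models all probability measures in $V$. The table states exactly when each form represents every $\mathcal S$-based coherent risk measure that is continuous under bounded almost sure convergence.

| Form | Necessary and sufficient condition | Theorem |
|---|---|---|
| Supremum of single-model law-invariant convex risk measures | $\mathcal S$ has one element | 4.1(b) |
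| Supremum of CVaR averages | $V$ is the closed span of at most countably many mutually singular models | 4.1(a) |
| Supremum of comonotonic additive $\mathcal S$-based coherent risk measures | $\mathcal S$ has a boundedly complete sufficient σ-algebra | 3.1 |
| Infimum of suprema of CVaR averages | None | 2.2 |

The closest earlier result is due to Wang and Ziegel (2021). They ask whether $\mathcal S$-based coherent risk measures have a Kusuoka representation, prove one for finitely many mutually singular atomless models, and remark that their proof appears to need singularity. Overlapping models are harder because the distributions of a loss under them cannot be chosen independently (Shen et al., 2019). Theorem 3.1 gives the exact condition, for finite and infinite sets alike. Two other lines of work treat different questions. Fadina et al. (2024) characterize worst-case evaluation by axioms in which the scenario set varies. Shen et al. (2024) represent risk measures that are law invariant on a sub-σ-algebra.

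Several of our tools are known. For one model, Theorem 2.1 reduces to the consistency of law-invariant convex risk measures with second-order dominance (Dana, 2005), and our proof uses the elementary spreads of Rothschild and Stiglitz (1970). The passage from dominance to a minimum formula follows Mao and Wang (2020). The positive half of Theorem 3.1 is Kusuoka's argument applied conditionally; see Dela Vega and Elliott (2021) and Beiglböck et al. (2026) for conditional and dynamic versions. The main new steps are the dominance theorem for general scenario sets and the construction of a counterexample for every incomplete one.

The remainder is organized as follows:

- Section 2 identifies the order respected by all continuous $\mathcal S$-based convex risk measures, and derives their representation.
- Section 3 proves that Kusuoka's theorem is equivalent to completeness.
- Section 4 determines when CVaR averages or robust risk measures suffice.
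- Section 5 applies the results to two-stage and Gaussian scenario sets.

## 2. Scenario-based risk measures and their representation

Standard facts, labeled (F1)–(F6), are collected in the appendix.

Let $\mathcal S$ be a nonempty set of probability measures on $(\Omega,\mathcal F)$. We assume that it is *dominated*, that is, all its members are absolutely continuous with respect to one probability measure. Some countable mixture $\mathbb P$ of members of $\mathcal S$ then dominates $\mathcal S$ (Halmos and Savage, 1949). We write $L^p$, $E$ and $\operatorname{Var}$ with reference to $\mathbb P$, and identify measures with their densities. Positions are elements of $L^\infty$ and represent losses, so our signs are opposite to those of Fertis et al. (2012).

**Definition 2.1.** A mapping $\rho:L^\infty\to\mathbb R$ is a *convex risk measure* if it is convex and nondecreasing and satisfies $\rho(X+a)=\rho(X)+a$ for $a\in\mathbb R$. It is *coherent* if it is also positively homogeneous. It is *continuous* if $\rho(X_n)\to\rho(X)$ whenever $(X_n)$ is uniformly bounded and $X_n\to X$ almost surely.

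Every real-valued convex risk measure on $L^p$, $1\le p<\infty$, restricts to a continuous one (Ruszczyński and Shapiro, 2006).

**Definition 2.2.** We write $X\sim Y$ if $X$ and $Y$ have the same distribution under each $P\in\mathcal S$. A mapping $\rho$ is *$\mathcal S$-based* if $X\sim Y$ implies $\rho(X)=\rho(Y)$. The class of continuous $\mathcal S$-based convex risk measures is denoted by $\mathcal R(\mathcal S)$.

Let $V\subseteq L^1$ be the closed linear span of $\mathcal S$, and let $V^\perp\subseteq L^\infty$ be its annihilator. Note that $1\in V$. The *extended scenario set* $\widehat{\mathcal S}$ consists of all probability measures in $V$. If $X\sim Y$, then $E[v\,g(X)]=E[v\,g(Y)]$ for all $v\in V$ and bounded Borel $g$. Hence

$$\operatorname{CVaR}^Q_\beta(X)=\min_{t\in\mathbb R}\Big(t+\frac{E_Q[(X-t)^+]}{1-\beta}\Big)$$

belongs to $\mathcal R(\mathcal S)$ for every $Q\in\widehat{\mathcal S}$ and $\beta\in[0,1)$. A finite convex combination of these mappings is called a *CVaR average*.

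**Definition 2.3.** The set $\mathcal S$ is *jointly atomless* if every event $A$ contains an event $B$ with $P(B)=P(A)/2$ for all $P\in\mathcal S$.

We assume this property throughout. By Lyapunov's convexity theorem, it holds when $V$ is spanned by finitely many atomless measures. It also holds for every dominated family of product measures $P\otimes\mathrm{Leb}$ on a space $\Omega_0\times[0,1]$: cut each section of $A$ at its median.

The next lemma is a version of the purification theorem of Dvoretzky et al. (1951). Its proof follows Lindenstrauss (1966) and Kingman and Robertson (1968).

**Lemma 2.1.** *Let $W$ be the span of $V$ and finitely many elements of $L^1$.*

*(a) If $p_1,\dots,p_n\ge0$ and $\sum_jp_j=1$, there is a partition $A_1,\dots,A_n$ of $\Omega$ with $1_{A_j}-p_j\in W^\perp$ for all $j$.*

*(b) For every finite partition $(B_i)$ of $\Omega$, there is a random variable $T$ with values in $(0,1)$ such that $E[v1_{B_i}1_{\{T\le s\}}]=sE[v1_{B_i}]$ for all $i$, $v\in V$ and $s\in[0,1]$.*

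*(c) For every $\zeta\in L^1\setminus V$, there is a $\{-1,1\}$-valued $b\in V^\perp$ with $E[b\zeta]>0$.*

**Proof.** (a) Suppose that $m$ functions were added to $V$. Split any non-null event $C$ into $m+1$ non-null events, and halve each as in Definition 2.3. The differences of the indicators of the halves are $m+1$ elements of $V^\perp$ with disjoint supports. Some nontrivial combination annihilates the added functions. Thus $C$ supports a nonzero element of $W^\perp$.

The tuples $p'\ge0$ with $\sum_jp'_j=1$ and $p'_j-p_j\in W^\perp$ form a nonempty, convex, weak-* compact set. Let $p'$ be an extreme point. If it is not $\{0,1\}$-valued, two of its components exceed some $\varepsilon>0$ on a non-null event. We can then transfer a small nonzero element of $W^\perp$ between these components in either direction, which contradicts extremality.

(b) Halve each $B_i$ repeatedly, and let the binary digits of $T$ record the successive halves. The identity holds for dyadic $s$, and hence for all $s$.

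(c) The Hahn–Banach theorem gives $b_0\in V^\perp$ with $|b_0|\le1$ and $E[b_0\zeta]>0$. Apply (a) to $(1+b_0)/2$ and $(1-b_0)/2$ with $W=V+\mathbb R\zeta$, and put $b=1_{A_1}-1_{A_2}$. $\square$

We write $X\preceq Y$ if

$$\operatorname{CVaR}^Q_\beta(X)\le\operatorname{CVaR}^Q_\beta(Y)\qquad\text{for all }Q\in\widehat{\mathcal S},\ \beta\in[0,1).\tag{2.1}$$

**Theorem 2.1.** *Let $\mathcal S$ be dominated and jointly atomless, and let $X,Y\in L^\infty$. Then $X\preceq Y$ if and only if $\rho(X)\le\rho(Y)$ for every $\rho\in\mathcal R(\mathcal S)$.*

**Proof.** One implication is immediate, because each CVaR in (2.1) belongs to $\mathcal R(\mathcal S)$. For the other, let $X\preceq Y$ and $\rho\in\mathcal R(\mathcal S)$, with $\rho(0)=0$ without loss of generality. Rounding $X$ down and $Y$ up to multiples of $h>0$ preserves $X\preceq Y$ and changes each risk by at most $h$. We may therefore assume that both take values in a grid $x_j=x_0+jh$, $j=0,\dots,n$.

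*Step 1: kernels.* A *kernel* is a tuple $p=(p_0,\dots,p_n)$ of nonnegative random variables with sum 1. A grid-valued position $X'$ *realizes* $p$ if $1_{\{X'=x_j\}}-p_j\in V^\perp$ for all $j$. Realizations exist by Lemma 2.1(a), and any two are equivalent under $\sim$. Thus $F(p):=\rho(X')$ is well defined.

We claim that $F(p^k)\to F(p)$ if $p^k\to p$ almost surely. At each $\omega$, take a maximal coupling of the probability vectors $p(\omega)$ and $p^k(\omega)$, and apply Lemma 2.1(a) to its $(n+1)^2$ entries. This gives realizations $X_k$ of $p$ and $X'_k$ of $p^k$ such that $B_k=\{X_k\ne X'_k\}$ has probability $\frac12\sum_jE|p_j-p^k_j|\to0$. Put $M=\max_j|x_j|$. For $0<\varepsilon<1$,

$$\rho(X'_k)\le(1-\varepsilon)\rho(X_k)+\varepsilon\rho\Big(X_k+\frac{X'_k-X_k}{\varepsilon}\Big)\le\rho(X_k)+2\varepsilon M+\varepsilon\rho\Big(\frac{2M}{\varepsilon}1_{B_k}\Big).$$

The last term tends to zero, by continuity applied along almost surely convergent subsequences. Exchanging $X_k$ and $X'_k$ and letting $\varepsilon\to0$ proves the claim.

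*Step 2: directions of increase.* A kernel has *margin* $\varepsilon$ if all its components are at least $\varepsilon$. It is *interior* if it has a positive margin. Let $D$ be the set of $d\in(L^\infty)^{n+1}$ with $\sum_jd_j=0$ such that

$$F(p-td)\le F(p)\quad\text{whenever }t>0\text{ and }p,\ p-td\text{ are interior kernels}.\tag{2.2}$$

The segment between two interior kernels has a uniform margin and can be divided into short steps. It therefore suffices to check the inequality in (2.2) for kernels of each margin $\varepsilon>0$ and for $t$ below a positive threshold depending on $\varepsilon$.

If $d,d'\in D$, if $p$ has margin $\varepsilon$, and if $t(\|d\|_\infty+\|d'\|_\infty)<\varepsilon$, then

$$F(p-td-td')\le F(p-td)\le F(p).$$

Hence $D$ is a convex cone. Next, let $d^k\in D$ be uniformly bounded with $d^k\to d$ almost surely. For $t\sup_k\|d^k\|_\infty<\varepsilon$, Step 1 gives $F(p-td)=\lim_kF(p-td^k)\le F(p)$. Hence $d\in D$.

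Let $e_0,\dots,e_n$ be the unit vectors of $\mathbb R^{n+1}$, and set

$$w_0=e_1-e_0,\qquad w_i=e_{i-1}-2e_i+e_{i+1}\quad(1\le i<n).$$

By (F2), each set $D_i=\{f\in L^\infty:fw_i\in D\}$ is a weak-* closed convex cone.

*Step 3: the cones $D_i$.* If $f\in V^\perp$, the kernels $p$ and $p-tfw_i$ have the same realizations. Thus $V^\perp\subseteq D_i$.

Now let $f\ge0$ and $i\ge1$, and suppose that $p$ and $p-tfw_i$ are kernels. Split each of $p_{i-1}$ and $p_{i+1}$ into $tf$ and a nonnegative remainder, and apply Lemma 2.1(a). We obtain a realization $X'$ of $p$ and events $B_\pm\subseteq\{X'=x_{i\pm1}\}$ with $1_{B_\pm}-tf\in V^\perp$. Exchanging the values of $X'$ on $B_-$ and $B_+$ gives another realization $X''$ of $p$. The average $(X'+X'')/2$ realizes $p-tfw_i$, so convexity yields $F(p-tfw_i)\le F(p)$. For $i=0$, split $p_1$ in the same way, lower the value from $x_1$ to $x_0$ on the resulting event, and use monotonicity. Thus every $D_i$ contains all bounded $f\ge0$.

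If $f\notin D_i$, separation gives $g\in L^1$ with $E[gf]<0\le E[gf']$ for all $f'\in D_i$. By the two inclusions just proved, $g\in V$ and $g\ge0$. So $g/E[g]\in\widehat{\mathcal S}$, and we conclude that

$$E_Q[f]\ge0\ \text{ for all }Q\in\widehat{\mathcal S}\quad\Longrightarrow\quad f\in D_i.\tag{2.3}$$

*Step 4: conclusion.* Let $p^X_j=1_{\{X=x_j\}}$, and define $p^Y$ likewise. Since $e_j=e_0+\sum_{i<n}(j-i)^+w_i$,

$$p^Y-p^X=\sum_{i<n}f_iw_i,\qquad f_i=\frac{(Y-x_i)^+-(X-x_i)^+}{h}.$$

By (2.1), (F1) and (2.3), each $f_i$ lies in $D_i$. Therefore $p^Y-p^X\in D$. If $u$ is the kernel with all components equal to $1/(n+1)$, then (2.2) gives

$$F\big((1-\varepsilon)p^X+\varepsilon u\big)\le F\big((1-\varepsilon)p^Y+\varepsilon u\big).$$

Letting $\varepsilon\to0$ and using Step 1, we obtain $\rho(X)\le\rho(Y)$. $\square$

For a penalty function $g$ on $\widehat{\mathcal S}\times[0,1)$, define the *penalized Robust CVaR*

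$$\operatorname{RCVaR}_g(X)=\sup_{Q\in\widehat{\mathcal S}}\ \sup_{\beta\in[0,1)}\big(\operatorname{CVaR}^Q_\beta(X)-g(Q,\beta)\big).$$

This is a robust risk measure whose nominal risk measures are the adjusted Expected Shortfalls of Burzoni et al. (2022).

**Theorem 2.2.** *Let $\mathcal S$ be dominated and jointly atomless. A continuous convex risk measure $\rho$ is $\mathcal S$-based if and only if there is a set $\Gamma$ of bounded penalty functions such that*

$$\rho(X)=\min_{g\in\Gamma}\operatorname{RCVaR}_g(X),\qquad X\in L^\infty.\tag{2.4}$$

*If $\rho\in\mathcal R(\mathcal S)$ is coherent, then also*

$$\rho(X)=\inf_{Y:\,\rho(Y)<0}\ \sup\{\sigma(X):\sigma\text{ is a CVaR average and }\sigma(Y)\le0\}.\tag{2.5}$$

**Proof.** The right-hand side of (2.4) is $\mathcal S$-based. Conversely, let $\rho\in\mathcal R(\mathcal S)$, and let $\Gamma$ consist of the functions $g_Y(Q,\beta)=\operatorname{CVaR}^Q_\beta(Y)$ with $\rho(Y)\le0$. If $m=\operatorname{RCVaR}_{g_Y}(X)$, then $X-m\preceq Y$. Theorem 2.1 gives $\rho(X)\le m$, and equality holds for $Y=X-\rho(X)$.

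Now let $\rho$ be coherent and $\rho(Y)<0$. By Theorem 2.1, the relation $0\preceq Y$ fails, so some CVaR of $Y$ is negative. Let $m$ be the supremum in (2.5). The pairs $(\sigma(X),\sigma(Y))$, where $\sigma$ ranges over all CVaR averages, form a bounded convex subset of $\mathbb R^2$, and Slater's condition holds. Hence there is a multiplier $\eta\ge0$ with $\sigma(X)-\eta\sigma(Y)\le m$ for all $\sigma$. This gives $X-m\preceq\eta Y$, and so $\rho(X)\le m$. For $Y=X-\rho(X)-\varepsilon$ we have $m\le\rho(X)+\varepsilon$, which proves (2.5). $\square$

In particular, a position that minimizes some $\rho\in\mathcal R(\mathcal S)$ over a feasible set also minimizes a penalized Robust CVaR over that set, with the same optimal value.

## 3. Kusuoka representations

Kusuoka's theorem has no outer infimum. In this section we determine when a supremum alone is enough, allowing every $\mathcal S$-based analogue of a spectral risk measure as a building block.

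### 3.1. Definitions and statement

**Definition 3.1.** A risk measure is *$\mathcal S$-spectral* if it is $\mathcal S$-based, coherent, and additive for comonotonic positions. Continuity is not required.

This is the notion of Wang and Ziegel (2021). Every CVaR average is $\mathcal S$-spectral.

A σ-algebra $\mathcal G\subseteq\mathcal F$ is *sufficient* for $\mathcal S$ if and only if every density $dP/d\mathbb P$, $P\in\mathcal S$, has a $\mathcal G$-measurable version (Halmos and Savage, 1949). It is *boundedly complete* if zero is the only bounded $\mathcal G$-measurable variable whose mean vanishes under every $P\in\mathcal S$.

The *infimal convolution*

$$(\rho_1\,\square\,\rho_2)(X)=\inf_{Y\in L^\infty}\big(\rho_1(Y)+\rho_2(X-Y)\big)$$

is the least total risk that two agents can reach by sharing $X$.

**Theorem 3.1.** *Let $\mathcal S$ be dominated and jointly atomless. The following statements are equivalent.*

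*(a) $\mathcal S$ has a boundedly complete sufficient σ-algebra.*

*(b) $V$ is a lattice, that is, $v\in V$ implies $v^+\in V$.*

*(c) Every $\rho\in\mathcal R(\mathcal S)$ has the form $\sup_i(\sigma_i-a_i)$, with $\mathcal S$-spectral $\sigma_i$ and real $a_i$.*

*(d) Every coherent $\rho\in\mathcal R(\mathcal S)$ is a supremum of $\mathcal S$-spectral risk measures.*

*(e) For $\rho_1,\rho_2\in\mathcal R(\mathcal S)$, the mapping $\rho_1\,\square\,\rho_2$ is $\mathcal S$-based whenever it is real-valued.*

Statements (a) and (b) both say that $V=L^1(\mathcal G)$ for some σ-algebra $\mathcal G$ (Proposition A.1). We call such scenario sets *complete*.

The implication (c)⇒(d) is elementary. If $\rho=\sup_i(\sigma_i-a_i)$ is positively homogeneous, evaluation at zero gives $a_i\ge0$ and scaling gives $\sigma_i\le\rho$. Hence $\rho=\sup_i\sigma_i$. It remains to show that (c) and (e) hold for complete sets, and that (d) and (e) fail for all others.

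### 3.2. Complete scenario sets

**Proof of (c) and (e) for complete $\mathcal S$.** Let $V=L^1(\mathcal G)$. Then $X\sim Y$ means that $X$ and $Y$ have the same conditional distribution given $\mathcal G$. Write $q_X(u)$, $0<u<1$, for the conditional quantile function of $X$. For $Z\in L^1$, define

$$\sigma_Z(X)=E\int_0^1q_X(u)\,q_Z(u)\,du.$$

Apply (F4) under regular conditional distributions given $\mathcal G$. It shows that $\sigma_Z(X)\ge E[ZX]$, and that $\sigma_Z$ is $\mathcal S$-spectral when $Z$ is a probability density. We claim that

$$\sigma_Z(X)=\sup_{X'\sim X}E[ZX'].\tag{3.1}$$

Both sides are Lipschitz in $Z\in L^1$, so we may assume that $Z$ takes finitely many values $z_1<\dots<z_m$. Lemma 2.1(b) gives a uniform variable $T$ independent of $\mathcal G\vee\sigma(Z)$. Put $\pi_0=0$ and $\pi_i=\mathbb P(Z\le z_i\mid\mathcal G)$, and let

$$T'=\pi_{i-1}+T(\pi_i-\pi_{i-1})\quad\text{on }\{Z=z_i\}.$$

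Then $T'$ is uniform and independent of $\mathcal G$, and $Z=q_Z(T')$. The position $X'=q_X(T')$ satisfies $X'\sim X$ and $E[ZX']=\sigma_Z(X)$. This proves (3.1).

Let $\rho\in\mathcal R(\mathcal S)$ have the penalty function $\alpha$ of (F3). Then

$$\rho(X)=\sup_{X'\sim X}\ \sup_Z\big(E[ZX']-\alpha(Z)\big)=\sup_Z\big(\sigma_Z(X)-\alpha(Z)\big),$$

which is (c). For $\rho_1,\rho_2\in\mathcal R(\mathcal S)$, this formula and the subadditivity of $\sigma_Z$ give

$$(\rho_1\,\square\,\rho_2)(X)\ge\sup_Z\big(\sigma_Z(X)-\alpha_1(Z)-\alpha_2(Z)\big).$$

When the convolution is real-valued, the reverse inequality follows from (F3) and $\sigma_Z(X)\ge E[ZX]$. The right-hand side is $\mathcal S$-based, which proves (e). $\square$

### 3.3. Incomplete scenario sets

If $\ell\in V$, the covariance of a position with $\ell$ is $\mathcal S$-based. So is the variance left after hedging the position with $\ell$. The following lemma turns a partially hedged variance into a coherent risk measure.

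**Lemma 3.1.** *Let $\ell\in V\cap L^\infty$ satisfy $E[\ell]=0$ and $E[\ell^2]=1$. For $0<\lambda<1$, put*

$$K(X)=\operatorname{Var}(X)-\lambda\,(E[\ell X])^2.$$

*There is a coherent $\rho\in\mathcal R(\mathcal S)$ with the following property. If $U$ is uniform on $[-1,1]$ under $\mathbb P$ and $E[\ell U]=0$, then*

$$\rho(X)=E[X]+\tfrac1{48}\sqrt{3K(X)}\tag{3.2}$$

*for all $X$ in an $L^\infty$-neighborhood of $U$.*

**Proof.** Define $f$ by $f(0)=f'(0)=0$ and $f''(x)=1/\cosh((|x|-2)^+)$. Then $f$ is of class $C^3$, equals $x^2/2$ on $[-2,2]$, and satisfies

$$0<f''\le1,\qquad|f'''|\le f'',\qquad0\le f(x)\le4|x|.$$

On the strip $|y|\le1-\lambda$, consider

$$\varphi(x,y)=f(x)-\lambda yf'(x)+\lambda y^2/2.$$

We have $\varphi_{xx}\ge\lambda f''$, $\varphi_{yy}=\lambda$ and $\varphi_{xy}=-\lambda f''$. Since $f''\le1$, the Hessian is positive semidefinite, so $\varphi$ is convex. Put $\delta=(1-\lambda)/\|\ell\|_\infty$ and

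$$\Phi(X)=\min_{|s|\le\delta}E[\varphi(X,s\ell)]=E[f(X)]-\lambda\max_{|s|\le\delta}\Big(sE[\ell f'(X)]-\frac{s^2}2\Big).$$

The first expression shows that $\Phi$ is convex. The second shows that $\Phi$ is $\mathcal S$-based, that $\Phi(0)=0$, and that $\Phi(X)\le4E|X|$. The Minkowski functional

$$N(X)=\inf\Big\{a>0:\Phi\Big(\frac{X-E[X]}a\Big)\le\frac16\Big\}$$

is therefore sublinear, $\mathcal S$-based and unchanged by adding constants. It satisfies $0\le N(X)\le24E|X-E[X]|\le48E|X|$.

Set $\rho(X)=E[X]+N(X)/48$. This mapping is sublinear, satisfies $\rho(X+a)=\rho(X)+a$, and has $\rho(X)\le0$ for $X\le0$. Hence it is monotone, and thus coherent. Moreover, $|\rho(X)-\rho(Y)|\le2E|X-Y|$, so $\rho\in\mathcal R(\mathcal S)$.

For $X$ close to $U$, the number $a=\sqrt{3K(X)}$ is close to 1. The position $\tilde X=(X-E[X])/a$ then satisfies $|\tilde X|\le2$ and $|E[\ell\tilde X]|\le\delta$, so that $\Phi(\tilde X)=K(\tilde X)/2=1/6$. By convexity, $\Phi(t\tilde X)\ge t/6$ for $t>1$. Thus $N(X)=a$, which is (3.2). $\square$

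Near $U$, and for $\lambda$ close to 1, this risk measure has little curvature in the direction $\ell$. A spectral minorant touching it at $U$ inherits this property for every truncation of $\ell$. We show that this is impossible when a truncation lies outside $V$.

**Proof that (d) fails for incomplete $\mathcal S$.**

*Step 1: the risk measure.* The mapping $\mu\mapsto\mu^+$ is continuous and $V$ is not a lattice. Hence some finite linear combination $\mu$ of members of $\mathcal S$ has $\mu^+\notin V$. Replace $\mathbb P$ by its average with these members. This changes neither the null sets nor $V$, viewed as a space of measures, and it makes the density $v$ of $\mu$ bounded. This density is not constant.

Put $\ell=(v-E[v])/\sqrt{\operatorname{Var}(v)}$. Since $v^+\notin V$, there is a constant $\kappa$ such that

$$\zeta:=\ell\vee\kappa\notin V.$$

As $\zeta$ is a 1-Lipschitz function of $\ell$, we have $\operatorname{Var}(\zeta)\le1$. Lemma 2.1(c) gives a $\{-1,1\}$-valued $b\in V^\perp$ with $\gamma:=E[b\zeta]>0$. Since $E[b]=0$, the Cauchy–Schwarz inequality gives $\gamma\le1$. Let $\rho$ be the risk measure of Lemma 3.1 with

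$$\lambda=1-\gamma^2/5.$$

Apply Lemma 2.1(b) to the partition generated by $b$, and put $U=2T-1$. Under every $Q\in\widehat{\mathcal S}$, the variable $U$ is uniform on $[-1,1]$ and $b$ is an independent fair sign. Also, $E[\ell U]=0$.

*Step 2: a touching minorant.* Suppose that $\rho$ is a supremum of $\mathcal S$-spectral risk measures. The $\mathcal S$-spectral minorants of $\rho$ form a closed subset of the compact product $\prod_X[-\|X\|_\infty,\|X\|_\infty]$. Hence one of them, $\sigma$, satisfies $\sigma(U)=\rho(U)=1/48$. Put $Z=1+U/16$ and

$$J(H)=32\big(\sigma(U+H)-E[Z(U+H)]\big),\qquad H\in L^\infty.$$

Then $J$ is convex and $J(0)=0$. By (F6), it is also submodular:

$$J(H\vee H')+J(H\wedge H')\le J(H)+J(H').\tag{3.3}$$

We have $3K(U+H)=1+6E[UH]+3K(H)$. From $\sigma\le\rho$, (3.2) and $\sqrt{1+x}\le1+x/2$, we obtain

$$J(H)\le K(H)\qquad\text{when }\|H\|_\infty\text{ is small enough}.\tag{3.4}$$

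For arbitrary $H$ and small $t>0$, convexity gives $J(H)\ge-J(-tH)/t\ge-tK(H)$. Consequently,

$$J(H)\ge0\qquad\text{for all }H\in L^\infty.\tag{3.5}$$

*Step 3: an upper bound along $\zeta$.* Apply (3.3) to $t\ell$ and the constant $t\kappa$. We have $K(\ell)=1-\lambda$, and $K$ vanishes on constants. Thus (3.4) and (3.5) yield, for small $t>0$,

$$J(t\zeta)\le(1-\lambda)t^2.\tag{3.6}$$

*Step 4: a lower bound along $b$.* For $0<t<1$, let $H_t=\operatorname{sign}(U)\,(|U|-1+t)^+$. Under every $Q\in\widehat{\mathcal S}$, both $U+tb$ and $U+H_t$ have density $1/2$ on $\{|x|<1-t\}$ and density $1/4$ on $\{1-t<|x|<1+t\}$. Hence $\sigma(U+tb)=\sigma(U+H_t)$.

Comparing second moments and using $E[H_t^2]\le t^3$, we get

$$2E[UH_t]=t^2-E[H_t^2]\ge t^2-t^3.$$

Since $E[Zb]=0$ and $E[H_t]=0$, it follows from (3.5) that

$$J(tb)=J(H_t)+32E[ZH_t]\ge2E[UH_t]\ge t^2-t^3.\tag{3.7}$$

*Step 5: the contradiction.* Put $\theta=\gamma^2/2$. Then

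$$K(b-\gamma\zeta)\le\operatorname{Var}(b-\gamma\zeta)\le1-\gamma^2\le(1-\theta)^2.$$

For small $t>0$, convexity together with (3.4) and (3.6) gives

$$
\begin{aligned}
J(tb)&\le\theta\,J\Big(\frac{t\gamma\zeta}{\theta}\Big)+(1-\theta)\,J\Big(\frac{t(b-\gamma\zeta)}{1-\theta}\Big)\\
&\le\big(2(1-\lambda)+1-\theta\big)t^2=\Big(1-\frac{\gamma^2}{10}\Big)t^2.
\end{aligned}
$$

This contradicts (3.7) as $t\to0$. $\square$

**Proof that (e) fails for incomplete $\mathcal S$.** Take $\mu$ as in Step 1, and write $\mu=\mu_1-\mu_2$ with $\mu_i\in V$ and $\mu_i\ge\mathbb P$. Then $\nu=\mu_1\wedge\mu_2=\mu_1-\mu^+$ does not belong to $V$. Rescale so that $\nu(\Omega)=2$.

Let $\rho_i(X)$ be the maximum of $E_R[X]$ over probability measures $R\le\mu_i$. By (F1), $\rho_i$ is a CVaR under a member of $\widehat{\mathcal S}$. The convolution $\rho_1\,\square\,\rho_2$ is bounded below by the expectation under $\nu/2$. By (F3), it is the maximum of $E_R[X]$ over probability measures $R\le\nu$, so its value at $1_A$ is $\min\{1,\nu(A)\}$.

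Lemma 2.1(c), applied to the density of $\nu$, gives an event $A=\{b=1\}$ with $1_A\sim1_{A^c}$ and $\nu(A)>1>\nu(A^c)$. Hence the convolution is not $\mathcal S$-based. This completes the proof of Theorem 3.1. $\square$

## 4. CVaR averages and robust risk measures

We now consider two narrower forms. The first is a supremum of CVaR averages. The second is the construction of Fertis et al. (2012) with law-invariant nominal risk measures:

$$\rho=\sup_{Q\in\mathcal T}\rho_Q,\qquad\mathcal T\subseteq\widehat{\mathcal S},\tag{4.1}$$

where each $\rho_Q$ is a convex risk measure depending only on distributions under $Q$.

**Theorem 4.1.** *Let $\mathcal S$ be dominated and jointly atomless.*

*(a) Every coherent $\rho\in\mathcal R(\mathcal S)$ is a supremum of CVaR averages if and only if $V$ is the closed span of at most countably many mutually singular probability measures.*

*(b) Every coherent $\rho\in\mathcal R(\mathcal S)$ has the form (4.1) if and only if $\mathcal S$ has one element.*

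**Proof.** (a) Since $1\in V$, the condition on $V$ says that $V=L^1(\mathcal G)$, where $\mathcal G$ is generated by an at most countable partition $(G_i)$ into non-null events. Suppose that it holds, and put $Q_i=\mathbb P(\cdot\mid G_i)$. By Section 3.2, each coherent $\rho\in\mathcal R(\mathcal S)$ is a supremum of mappings $\sigma_Z$. By (F4),

$$\sigma_Z=\sum_i\int_{[0,1)}\operatorname{CVaR}^{Q_i}_\beta\,m_i(d\beta),$$

where the nonnegative measures $m_i$ have total mass 1. Round $\beta$ down to a multiple of $2^{-n}$ for $i\le n$, and to zero for $i>n$. The terms with $i>n$ combine into a multiple of one expectation. We thus obtain CVaR averages that increase pointwise to $\sigma_Z$.

Conversely, suppose that suprema of CVaR averages suffice. By Theorem 3.1, $V=L^1(\mathcal G)$ for some $\mathcal G$. The mapping

$$\rho^*(X)=E\big[X\vee E[X\mid\mathcal G]\big]$$

is a coherent member of $\mathcal R(\mathcal S)$. Let $\sigma\le\rho^*$ be a CVaR average, written with positive weights. Then $\sigma(1_G)+\sigma(-1_G)\le0$ for $G\in\mathcal G$. Each term satisfies

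$$\operatorname{CVaR}^Q_\beta(1_G)+\operatorname{CVaR}^Q_\beta(-1_G)\ge0,$$

with strict inequality if $\beta>0$ and $0<Q(G)<1$. Hence

$$\text{every term of }\sigma\text{ with }\beta>0\text{ has }Q(G)\in\{0,1\}\text{ for all }G\in\mathcal G.\tag{4.2}$$

Let $G_0$ be the atomless part of $(\Omega,\mathcal G,\mathbb P)$. The measures in (4.2) are absolutely continuous, so they vanish on $G_0$. Halving $\Omega$ gives a $\{-1,1\}$-valued $b\in V^\perp$, and $E[b\mid\mathcal G]=0$. Every term of $\sigma$ therefore vanishes at $b1_{G_0}$, whereas $\rho^*(b1_{G_0})=\mathbb P(G_0)/2$. It follows that $G_0$ is null, which is the required condition.

(b) Sufficiency is trivial. For necessity, note that each $Q\in\widehat{\mathcal S}$ is atomless. By (F5), rounding of the levels, and the scaling argument of Section 3.1, a coherent risk measure of the form (4.1) is a supremum of CVaR averages that each involve a single measure $Q$. Theorem 3.1 again gives $V=L^1(\mathcal G)$.

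If $\mathcal S$ has more than one element, some $G\in\mathcal G$ has $0<\mathbb P(G)<1$. Let $\sigma\le\rho^*$ be a CVaR average under a single $Q$. Evaluating $E_Q\le\sigma\le\rho^*$ at $\pm1_G$ gives $Q(G)=\mathbb P(G)$. By (4.2), $\sigma=E_Q$. Thus $\sigma(b)=0$, while $\rho^*(b)=1/2$. So $\rho^*$ does not have the form (4.1). $\square$

## 5. Two-stage and Gaussian scenario sets

The two-stage scenario sets of Fertis et al. (2012) consist of the mixtures $\sum_k\xi_kP_k$ of given models $P_1,\dots,P_r$, where the probability vector $\xi$ lies within a distance $\phi>0$ of a nominal one. Such a set has the same span as $\{P_1,\dots,P_r\}$. The class $\mathcal R(\mathcal S)$ thus depends on neither the norm nor the radius, and we may take $\mathcal S=\{P_1,\dots,P_r\}$.

**Corollary 5.1.** *Let $P_1,\dots,P_r$ be atomless, with average $\mathbb P$ and a span of dimension $d$. Let $L=(dP_k/d\mathbb P)_{k\le r}$. If $L$ takes exactly $d$ values up to a null set, every coherent $\rho\in\mathcal R(\mathcal S)$ is a supremum of CVaR averages. Otherwise, some coherent $\rho\in\mathcal R(\mathcal S)$ is not even a supremum of $\mathcal S$-spectral risk measures.*

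**Proof.** We have $V\subseteq L^1(\sigma(L))$, and $V=L^1(\mathcal G)$ forces $L$ to be $\mathcal G$-measurable. Thus $\mathcal S$ is complete if and only if $L^1(\sigma(L))$ has dimension $d$. Apply Theorems 3.1 and 4.1. $\square$

For two distinct atomless models, Kusuoka's theorem therefore holds exactly when the likelihood ratio takes two values in $[0,\infty]$.

**Example 5.1 (mixtures are not enough).** On $[0,1]$, let $P_1$ and $P_2$ have densities $\frac12+\omega$ and $\frac32-\omega$. The set $\widehat{\mathcal S}$ consists of the densities $1+s(2\omega-1)$ with $|s|\le1$, while the mixtures correspond to $|s|\le\frac12$. For $A=[0,\frac14]$ and $B=[\frac12,1]$,

$$P_1(A)=\tfrac5{32}<\tfrac58=P_1(B),\qquad P_2(A)=\tfrac{11}{32}<\tfrac38=P_2(B).$$

So $1_A$ is stochastically smaller than $1_B$ under every mixture. However, the measure $Q\in\widehat{\mathcal S}$ with $s=-1$ has $Q(A)=\frac7{16}>\frac14=Q(B)$, and $E_Q\in\mathcal R(\mathcal S)$. Theorems 2.1 and 2.2 would be false with the convex hull of $\mathcal S$ in place of $\widehat{\mathcal S}$.

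**Example 5.2 (continuity is needed).** Partition an atomless probability space $(\Omega,\mathcal F,m)$ into events $A,B,C$ of equal probability. Let $h=(1,1,0)$ on $A$ and $h=(1,0,0)$ on $B$, and let $h$ be uniformly distributed on $(0,1)^3$ given $C$. For $k=1,2,3$, let $P_k$ have a density proportional to $h_k$. The behavior of $h$ on $C$ shows that $\widehat{\mathcal S}$ is the set of mixtures. Hence $1_B\preceq1_A$.

An event $G$ is almost surely contained in $A$ if and only if $\int_Gh_3\,dm=0$ and $\int_Gh_1\,dm=\int_Gh_2\,dm$. Applying this to the events $\{X>x\}$ shows that $\rho(X)=\operatorname{ess\,sup}_{\Omega\setminus A}X$ is $\mathcal S$-based. It is coherent and weak-* lower semicontinuous, yet $\rho(1_B)=1>0=\rho(1_A)$. Continuity in Theorem 2.1 cannot be weakened to lower semicontinuity.

**Example 5.3 (Gaussian returns with an uncertain mean).** Let $\mathcal S=\{N(\vartheta,\Sigma)\otimes\mathrm{Leb}:\vartheta\in\Theta\}$ on $\mathbb R^m\times[0,1]$, with $\Sigma$ positive definite. If $\Theta$ has an interior point, the return vector is a complete sufficient statistic (Lehmann and Romano, 2005, Theorem 4.3.1). Every coherent member of $\mathcal R(\mathcal S)$ is then a supremum of $\mathcal S$-spectral risk measures, although CVaR averages do not suffice. If $\Theta$ is finite and has at least two points, Corollary 5.1 shows that both representations fail.

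## 6. Conclusions

For a dominated, jointly atomless scenario set, CVaR generates all continuous scenario-based convex risk measures on bounded positions. Two changes to the robust construction achieve this: the models are extended to all probability measures in their closed linear span, and a minimum is placed outside the worst case. Kusuoka's representation by a supremum of spectral risk measures survives exactly when the models have a boundedly complete sufficient σ-algebra. The same condition decides whether optimal risk sharing always yields a total risk that can be computed from the model distributions.

## Appendix A. Mathematical background

We use the following published results. Where no other source is given, see Föllmer and Schied (2016, Chapters 2 and 4 and the appendix).

**(F1)** $\operatorname{CVaR}^Q_\beta(X)$ is the maximum of $E_R[X]$ over probability measures $R\le Q/(1-\beta)$. It is coherent and comonotonic additive in $X$, and continuous and nondecreasing in $\beta$. The inequality $\operatorname{CVaR}^Q_\beta(X)\le\operatorname{CVaR}^Q_\beta(Y)$ holds for all $\beta\in[0,1)$ if and only if $E_Q[(X-t)^+]\le E_Q[(Y-t)^+]$ for all $t\in\mathbb R$.

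**(F2)** A convex subset of $L^\infty$ that is closed under uniformly bounded almost sure convergence is weak-* closed. This is a consequence of the Krein–Šmulian theorem.

**(F3)** A continuous convex risk measure satisfies $\rho(X)=\sup_Z(E[ZX]-\alpha(Z))$, where $Z$ ranges over probability densities and $\alpha(Z)=\sup_X(E[ZX]-\rho(X))$. A real-valued infimal convolution of two such risk measures has the same representation, with penalty $\alpha_1+\alpha_2$ (Barrieu and El Karoui, 2005).

**(F4)** Let $q_X$ denote the quantile function of $X$ under a given probability measure. For a nonnegative, nondecreasing, integrable $z$ on $(0,1)$, there is a measure $m$ on $[0,1)$ of mass $\int_0^1z$ such that $\int_0^1q_Xz=\int\operatorname{CVaR}_\beta(X)\,m(d\beta)$ for all bounded $X$. Moreover, for integrable $Z$ and $Z'$,

$$E[ZX]\le\int_0^1q_Zq_X,\qquad\int_0^1|q_Z-q_{Z'}|\le E|Z-Z'|.$$

**(F5)** If $Q$ is atomless, every law-invariant convex risk measure on $L^\infty(Q)$ is a supremum of mappings $\int\operatorname{CVaR}^Q_\beta\,m(d\beta)-a$, where $m$ is a probability measure on $[0,1)$ and $a\in\mathbb R$ (Kusuoka, 2001; Frittelli and Rosazza Gianin, 2005; Jouini et al., 2006; Svindland, 2010).

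**(F6)** A comonotonic additive coherent risk measure satisfies $\sigma(X)=\int_0^\infty\sigma(1_{\{X>x\}})\,dx$ for $X\ge0$ (Schmeidler, 1986). Since

$$\sigma(1_{A\cup B})+\sigma(1_{A\cap B})=\sigma(1_A+1_B)\le\sigma(1_A)+\sigma(1_B),$$

integration and translation give $\sigma(X\vee Y)+\sigma(X\wedge Y)\le\sigma(X)+\sigma(Y)$ for all $X,Y\in L^\infty$.

The last proposition is classical; see Douglas (1965) for the description of sublattices.

**Proposition A.1.** *A σ-algebra $\mathcal G$ is sufficient and boundedly complete for $\mathcal S$ if and only if $V=L^1(\mathcal G)$. Such a σ-algebra exists if and only if $V$ is a lattice.*

**Proof.** Sufficiency means that $V\subseteq L^1(\mathcal G)$. Bounded completeness means that $V^\perp\cap L^\infty(\mathcal G)=\{0\}$. By the Hahn–Banach theorem, the two together are equivalent to $V=L^1(\mathcal G)$, and this space is a lattice.

Conversely, let $V$ be a lattice. As $V$ is closed and contains 1, the class $\mathcal G=\{A:1_A\in V\}$ is a σ-algebra with $L^1(\mathcal G)\subseteq V$. For $v\in V$ and $c\in\mathbb R$, we have $1_{\{v>c\}}=\lim_n\big(1\wedge n(v-c)^+\big)\in V$. Hence $v$ is $\mathcal G$-measurable. $\square$
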